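\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{bm}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\dmean}{\bar{\mathbf{d}}}
\newcommand{\rhat}{\hat{\mathbf{r}}}
\newcommand{\rmean}{\bar{\mathbf{r}}}
\newcommand{\nrm}[1]{\left\|#1\right\|_2}

\begin{document}

\title{\huge A Frozen-Target Convergence Proof for Differentially Private Over-the-Air Federated Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated distillation (FD), each wireless device (WD) trains on a loss whose distillation target changes from round to round. Hu, Yan, and Zhang established a convergence bound for differentially private over-the-air FD by tracking this change through the updates of all WDs. In this paper, we give a short proof in which the target is not tracked at all. We measure the progress of one WD by its first-round loss. Since the ideal targets are probability vectors, the gradient of this fixed function stays close to the gradient of every later loss, and one descent inequality yields the theorem. The proof covers every transceiver design and lowers the constant in the error floor from $8$ to $4\sqrt{2}$. It also needs a bound only on the noise-averaged update direction of the WD under study.
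\end{abstract}

\section{Introduction}
Federated learning (FL) lets wireless devices (WDs) train a model with the help of a parameter server (PS) without pooling their data \cite{FL}. Its uplink cost, however, grows with the model size. Federated distillation (FD) removes this dependence by exchanging per-class averages of model outputs, which then serve as targets for local training \cite{FD}. These averages can be aggregated over a multi-access channel \cite{OTA-FD} and perturbed by Gaussian noise for differential privacy (DP) \cite{HYZ}. The main theorem of Hu, Yan, and Zhang \cite[Theorem 1]{HYZ} bounds the expected squared gradient norm in such a system, and supplies the objective of their communication-learning co-design.

The obstacle to such a bound is that the loss moves with the target. The analysis of FedProto \cite{Proto} handles a moving target by adding a drift term to the one-round descent inequality. The proof in \cite{HYZ} takes the same route, and a bound of the same form is given in \cite{OTA-FD} for a multi-antenna PS. Specifically, the change of the loss is split into a model part and a target part. The latter is bounded through the change of the aggregated outputs, then through the displacement of each WD's model, and finally through each WD's noisy gradient. A target-stability lemma is likewise the first step of the recent FD analysis in \cite{NAS}.

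A different line of work compares inexact gradients with those of a fixed objective. The authors in \cite{Bias} developed a general analysis of gradient methods with bias and noise. Closest to our approach, the authors in \cite{SC} treated training on changing pseudo-labels as biased descent on a fixed reference loss. These results bound the gradient of the reference loss, and the squared bias enters them without a step-size factor. In contrast, the theorem in \cite{HYZ} concerns the gradient of the current loss, and its squared misalignment error is damped by the step size.

In this paper, we borrow the fixed-reference idea and show that it proves the theorem in \cite{HYZ} directly, with the first-round loss as the reference. Our contributions are as follows: 1) We remove the drift analysis, and with it every reference to the updates of other WDs. What remains is one sensitivity estimate, one descent inequality, and a telescoping sum. 2) The same argument gives a smaller error floor under a weaker gradient bound than the one used in \cite{HYZ}. 3) Separately from the proof, we show by an example that a bound on the gradients at the ideal targets alone would not suffice. The privacy accounting and the co-design in \cite{HYZ} play no role in the convergence theorem and are not revisited.

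\section{System Model}
\subsection{FD System}
We adopt the model of \cite{HYZ}, with $M$ WDs and $K$ classes. WD $i$ has $B_i$ samples $(\mathbf{u}_i^b,v_i^b)$, of which $B_i^k$ carry the label $k$. Let $B^k=\sum_{i}B_i^k$. A model $\bt\in\mathbb{R}^D$ maps an input $\mathbf{u}$ to a probability vector $G_{\bt}(\mathbf{u})\in\mathbb{R}^K$. Given a target $\bp=\{\bp^k\}_{k=1}^K$, the local loss is
\begin{equation}\label{eq:loss}
F_i(\bt;\bp)=\frac{1}{B_i}\sum_{b=1}^{B_i}\Big[f(\bt;\mathbf{u}_i^b,v_i^b)
+\gamma\big\|G_{\bt}(\mathbf{u}_i^b)-\bp^{v_i^b}\big\|_2^2\Big],
\end{equation}
where $f\geq0$ is the training loss and $\gamma>0$. Both $f$ and $G_{\bt}$ are differentiable in $\bt$, and $\nabla$ always acts on $\bt$.

In round $t=1,\dots,T$, WD $i$ averages the outputs of its model $\bt_{i,t}$ over its samples of class $k$ to obtain $\bq_{i,t}^k$. The \emph{ideal target} $\bq_t$ consists of the probability vectors
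\begin{equation}
\bq_t^k=\sum_{j=1}^M\frac{B_j^k}{B^k}\bq_{j,t}^k .
\end{equation}
The PS broadcasts an estimate $\rhat_t$ of $\bq_t$, and WD $i$ takes the step
\begin{equation}\label{eq:update}
\bt_{i,t+1}=\bt_{i,t}-\eta_t\nabla F_i(\bt_{i,t};\rhat_t).
\end{equation}
As in \cite{HYZ}, $\nabla F_i(\bt_{i,t})$ is short for $\nabla F_i(\bt_{i,t};\bq_t)$.

\subsection{Over-the-Air Knowledge Aggregation with DP}
For class $k$, WD $j$ transmits $P_{1,j,t}^k\sqrt{K}\bq_{j,t}^k+P_{2,j,t}^k\mathbf{m}_{j,t}^k$ through a channel with coefficient $h_{j,t}$, where $\mathbf{m}_{j,t}^k$ is standard Gaussian DP noise. The PS receives the sum of these signals plus centered Gaussian noise $\mathbf{n}_t^k$, and divides by a scalar $\lambda_t^k$. Hence,
\begin{equation}\label{eq:estimate}
\rhat_t^k=\rmean_t^k+\frac{\hat{\mathbf{m}}_t^k}{\lambda_t^k},\qquad
\rmean_t^k=\sum_{j=1}^M\frac{h_{j,t}P_{1,j,t}^k\sqrt{K}}{\lambda_t^k}\bq_{j,t}^k,
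\end{equation}
where $\hat{\mathbf{m}}_t^k=\sum_jh_{j,t}P_{2,j,t}^k\mathbf{m}_{j,t}^k+\mathbf{n}_t^k$. The transceiver design $\mathcal{P}_t=\{P_{1,j,t}^k,P_{2,j,t}^k,\lambda_t^k,\forall j,k\}$ is arbitrary.

Let $\E_t$ denote expectation given the past and the models, channels, and design of round $t$. The noises are drawn afresh in each round, so $\E_t[\rhat_t]=\rmean_t$. The misalignment and the noise seen by WD $i$ are measured by
\begin{equation}\label{eq:phi}
\begin{aligned}
\Phi_{1,i,t}&=\sum_{k=1}^K\frac{B_i^k}{B_i}\nrm{\rmean_t^k-\bq_t^k},\\
\Phi_{2,i,t}&=\E_t\left[\sum_{k=1}^K\frac{B_i^k}{B_i}\nrm{\rhat_t^k-\rmean_t^k}^2\right],
\end{aligned}
\end{equation}
which are the error functions in \cite[Eqn. (14)]{HYZ}. Only the real part of a target affects the gradient of \eqref{eq:loss}, and taking real parts does not increase \eqref{eq:phi}. We may therefore treat all targets as real.

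\section{Theoretical Analysis}
This section first states the convergence theorem and compares it with \cite{HYZ}. We then discuss which gradients have to be bounded.

\subsection{Convergence Analysis}
Fix a WD $i$. The following assumptions concern this WD only.
\begin{itemize}
\item \textit{\textbf{Assumption 1:}} For each $t$, $\nabla F_i(\cdot\,;\bq_t)$ is $L_1$-Lipschitz.
\item \textit{\textbf{Assumption 2:}} For each $b$, the map $\bt\mapsto G_{\bt}(\mathbf{u}_i^b)$ is $L_2$-Lipschitz.
\item \textit{\textbf{Assumption 3:}} For each $t$, the noise-averaged update direction satisfies $\E\nrm{\E_t[\nabla F_i(\bt_{i,t};\rhat_t)]}\leq S$.
\end{itemize}
The first two are those of \cite{HYZ}. The third assumption there is a uniform gradient bound, which is applied as $\nrm{\nabla F_j(\bt_{j,t};\rhat_t)}\leq S$ for all $j$ and $t$ \cite[Eqn. (25), step (e)]{HYZ}. This implies Assumption 3 by Jensen's inequality.

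\textit{\textbf{Theorem 1:}} Let Assumptions 1--3 hold, let $F_i(\bt;\bq_t)\leq f_{i,max}$ for all $\bt$ and $t$, and let $\eta_t=\eta_0/\sqrt{t}\leq1/L_1$ with $\eta_0>0$. Set $\hat{\bt}_{i,T}=\bt_{i,\tau}$, where $\tau\in\{1,\dots,T\}$ is drawn independently of the training with $Pr\{\tau=t\}$ proportional to $1/\eta_t$. Then
\begin{equation}\label{eq:main}
\E\left[\big\|\nabla F_i(\hat{\bt}_{i,T})\big\|_2^2\right]\leq4\sqrt{2}\,\gamma L_2S+\E[\Omega_i],
\end{equation}
where
\begin{equation}\label{eq:omega}
\begin{aligned}
\Omega_i&=\frac{3f_{i,max}}{\eta_0\sqrt{T}}
+\sum_{t=1}^{T}6\eta_0\gamma^2L_2^2L_1\frac{\Phi_{1,i,t}^2+\Phi_{2,i,t}}{T^{3/2}}\\
&\quad+\sum_{t=1}^{T}6\gamma\eta_0L_2\frac{(L_1\eta_t+1)\nrm{\nabla F_i(\bt_{i,t})}\Phi_{1,i,t}}{\eta_tT^{3/2}}.
\end{aligned}
\end{equation}
\begin{proof}
See Appendix A.
\end{proof}

Since $4\sqrt{2}<8$, this implies \cite[Theorem 1]{HYZ}, whose right-hand side is $8\gamma L_2S+\Omega_i$. We have made three conventions explicit. First, the rounds run from $1$ to $T$, as in the system model of \cite{HYZ}; the sums printed there start at $t=0$, where $\eta_0/\sqrt{t}$ is undefined. Second, $\Omega_i$ depends on the random iterates, so it appears under an expectation. Third, the loss is nonnegative, which is also used in \cite[Eqn. (32)]{HYZ}.

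The proof gives slightly more than is stated. The factor $L_1\eta_t+1$ in \eqref{eq:omega} can be replaced by $1$, and the smoothness and boundedness of $F_i(\cdot\,;\bq_t)$ are needed only for $t=1$. Moreover, we use nothing about the targets except that each $\bq_t^k$ is a probability vector determined before the noise of round $t$, and that $\E_t[\rhat_t]=\rmean_t$. Thus, the other WDs may run any training algorithm, and the multi-antenna estimator of \cite{OTA-FD} is covered as well.

\subsection{Role of the Gradient Bound}
The update direction in \eqref{eq:update} is affine in $\rhat_t$ and hence conditionally Gaussian. It can be bounded almost surely only if the noise has no effect on it. Assumption 3 carries no such restriction. For the aligned designs selected in \cite[Proposition 1]{HYZ}, we have $\rmean_t=\bq_t$, and Assumption 3 reduces to $\E\nrm{\nabla F_i(\bt_{i,t})}\leq S$.

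One may ask whether a bound at the ideal targets, which is how the assumption is written in \cite[Eqn. (16)]{OTA-FD}, suffices for misaligned designs too. It does not, so the uniform bound in \cite{HYZ} cannot be read in this narrower sense.

\textit{\textbf{Proposition 1:}} Replace Assumption 3 by the condition that $\nrm{\nabla F_j(\bt;\bp)}\leq S$ for all $j$, all $\bt$, and all targets $\bp$ consisting of probability vectors. Then there is a noiseless system that meets the hypotheses at every WD and violates \eqref{eq:main} for all large $T$, even with $8$ in place of $4\sqrt{2}$.
\begin{proof}
See Appendix B.
\end{proof}

\section{Conclusions}
This paper gave a short proof of the convergence theorem for differentially private over-the-air FD. Freezing the target at its first-round value replaced the network-wide drift analysis by the fact that the probability simplex has diameter $\sqrt{2}$. The resulting bound retained the co-design objective $\Omega_i$ of \cite{HYZ}, with a smaller error floor and with assumptions on a single WD.

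\appendices
\section{Proof of Theorem 1}
\begin{proof}
Let $\kappa=2\gamma L_2$, and drop the index $i$ from $\bt_{i,t}$, $\Phi_{1,i,t}$, and $\Phi_{2,i,t}$. Define the frozen loss $H=F_i(\cdot\,;\bq_1)$, its values $H_t=H(\bt_t)\in[0,f_{i,max}]$, and
\begin{equation*}
\bg_t=\nabla F_i(\bt_t;\bq_t),\quad
\bd_t=\nabla F_i(\bt_t;\rhat_t),\quad
\dmean_t=\E_t[\bd_t].
\end{equation*}

We first bound the effect of the target on the gradient. By \eqref{eq:loss}, $\bp$ enters $\nabla F_i(\bt;\bp)$ only through the linear term $-\frac{2\gamma}{B_i}\sum_b\mathbf{J}_b^\top\bp^{v_i^b}$, where the Jacobian $\mathbf{J}_b$ of $G_{\bt}(\mathbf{u}_i^b)$ has operator norm at most $L_2$ by Assumption 2. Therefore, $\dmean_t=\nabla F_i(\bt_t;\rmean_t)$ and
\begin{equation*}
\nrm{\nabla F_i(\bt;\bp)-\nabla F_i(\bt;\bz)}\leq\kappa\sum_{k=1}^K\frac{B_i^k}{B_i}\nrm{\bp^k-\bz^k}.
\end{equation*}
For the pairs $(\bq_1,\bq_t)$, $(\rmean_t,\bq_t)$, and $(\rhat_t,\rmean_t)$, this gives
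\begin{align}
\nrm{\nabla H(\bt_t)-\bg_t}&\leq\sqrt{2}\kappa,\label{eq:frozen}\\
\nrm{\dmean_t-\bg_t}&\leq\kappa\Phi_{1,t},\label{eq:bias}\\
\E_t\nrm{\bd_t-\dmean_t}^2&\leq\kappa^2\Phi_{2,t}.\label{eq:var}
\end{align}
Here, \eqref{eq:frozen} holds because two probability vectors are at most $\sqrt{2}$ apart, and \eqref{eq:var} uses Jensen's inequality with the weights $B_i^k/B_i$.

Next, we take one step on $H$. Assumption 1 gives the standard inequality $H(\bt+\mathbf{x})\leq H(\bt)+\nabla H(\bt)^\top\mathbf{x}+\frac{L_1}{2}\nrm{\mathbf{x}}^2$ \cite[Lemma 1.2.3]{Nes}. With $\mathbf{x}=-\eta_t\bd_t$ and $\mu_t=L_1\eta_t\leq1$, we obtain
\begin{equation}\label{eq:descent}
\begin{aligned}
&\frac{2}{\eta_t}\E_t[H_t-H_{t+1}]\geq2\nabla H(\bt_t)^\top\dmean_t-\mu_t\E_t\nrm{\bd_t}^2\\
&\;\geq2\bg_t^\top\dmean_t-\mu_t\nrm{\dmean_t}^2-2\sqrt{2}\kappa\nrm{\dmean_t}-\mu_t\kappa^2\Phi_{2,t},
\end{aligned}
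\end{equation}
by \eqref{eq:frozen}, \eqref{eq:var}, and $\E_t\|\bd_t\|_2^2=\|\dmean_t\|_2^2+\E_t\|\bd_t-\dmean_t\|_2^2$. Write $\dmean_t=\bg_t+\mathbf{e}_t$. By \eqref{eq:bias},
\begin{equation*}
\begin{aligned}
&2\bg_t^\top\dmean_t-\mu_t\nrm{\dmean_t}^2\\
&\quad=(2-\mu_t)\nrm{\bg_t}^2+2(1-\mu_t)\bg_t^\top\mathbf{e}_t-\mu_t\nrm{\mathbf{e}_t}^2\\
&\quad\geq\nrm{\bg_t}^2-2\kappa\nrm{\bg_t}\Phi_{1,t}-\mu_t\kappa^2\Phi_{1,t}^2 .
\end{aligned}
\end{equation*}
Inserting this in \eqref{eq:descent}, taking expectations, and using Assumption 3, we have
\begin{equation}\label{eq:round}
\begin{aligned}
\E\nrm{\bg_t}^2&\leq2\sqrt{2}\kappa S+\frac{2}{\eta_t}\E[H_t-H_{t+1}]\\
&\quad+\E\big[\mu_t\kappa^2(\Phi_{1,t}^2+\Phi_{2,t})+2\kappa\nrm{\bg_t}\Phi_{1,t}\big].
\end{aligned}
\end{equation}

Finally, as in \cite{Wang,HYZ}, we average \eqref{eq:round} with the weights $\pi_t=Pr\{\tau=t\}=\sqrt{t}/W$, where $W=\sum_{t=1}^T\sqrt{t}\geq\frac{2}{3}T^{3/2}$. The left-hand side becomes that of \eqref{eq:main}, and the constant term is $4\sqrt{2}\gamma L_2S$. The differences of $H$ contribute the expectation of
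\begin{equation*}
\begin{aligned}
\frac{2}{\eta_0W}\sum_{t=1}^Tt(H_t-H_{t+1})&=\frac{2}{\eta_0W}\sum_{t=1}^T(H_t-H_{T+1})\\
&\leq\frac{3f_{i,max}}{\eta_0\sqrt{T}}.
\end{aligned}
\end{equation*}
The two remaining terms are nonnegative and have the coefficients
\begin{equation*}
\pi_t\mu_t\kappa^2\leq\frac{6\eta_0\gamma^2L_2^2L_1}{T^{3/2}},\qquad
2\pi_t\kappa\leq\frac{6\gamma\eta_0L_2}{\eta_tT^{3/2}},
\end{equation*}
which do not exceed those in \eqref{eq:omega}. This proves \eqref{eq:main}.
\end{proof}

\section{Proof of Proposition 1}
\begin{proof}
We build a periodic loss with a long gentle ascent and a short steep descent. Misalignment pushes the models quickly through the ascent, so that most rounds are spent where the gradient is large.

Take $M=2$, $K=3$, $D=1$, $\gamma=9$, unit channels, and no noise. Each WD has one sample per class. All samples of WD $j$ have the training loss $f_j(\theta)$ and the output $\ba_j(\theta)$, where
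\begin{equation*}
\ba_1(\theta)=\tfrac13(\mathbf{1}+\mathbf{v}_1\cos\theta+\mathbf{v}_2\sin\theta),\quad
\ba_2(\theta)=\ba_1(\theta+\tfrac{\pi}{2}),
\end{equation*}
and $\mathbf{v}_1,\mathbf{v}_2\in\mathbb{R}^3$ are orthonormal and orthogonal to the all-one vector $\mathbf{1}$. These outputs are positive probability vectors, and $L_2=1/3$. They satisfy $\ba_j^\top\ba_j'=0$ and $\ba_2^\top\ba_1'=-\ba_1^\top\ba_2'=1/9$.

Choose a smooth $2\pi$-periodic function $\psi$ with values in $[0,50]$ and mean $1$, which equals $50$ on an arc $I$ and vanishes outside $I\cup J$. Here, $J$ consists of two arcs adjoining $I$, of total length $10^{-4}$. The mean condition forces $|I|>0.1$. Let $f_1\geq0$ be a primitive of $1-\psi$, and let $f_2=\frac{51}{49}f_1$. Both are smooth and periodic, so finite $L_1$ and $f_{j,max}$ exist; take $\eta_0=1/L_1$. For targets consisting of probability vectors, $|\nabla F_j|\leq51+2\gamma L_2=57$. Hence, $S=60$ is admissible, and $8\gamma L_2S=1440$.

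Suppose that both models equal $\theta$. By \eqref{eq:estimate}, the design can produce the target $\alpha_1\ba_1(\theta)+\alpha_2\ba_2(\theta)$ in every class, for any real $\alpha_1,\alpha_2$. A small $\lambda_t^k$ meets any positive power limit. The two update directions are then
\begin{equation*}
f_1'(\theta)-2\alpha_2\quad\text{and}\quad f_2'(\theta)+2\alpha_1 .
\end{equation*}
The ideal target has $\alpha_1=\alpha_2=\frac12$, so the ideal gradient of WD 1 is $-\psi(\theta)$. For $\theta\in I$, use the ideal target. Both directions then equal $-50$, and $\Phi_{1,1,t}=0$. For $\theta\notin I$, let $V=10^4$, $\alpha_1=-(V+f_2'(\theta))/2$, and $\alpha_2=(V+f_1'(\theta))/2$. Both directions then equal $-V$, and $\Phi_{1,1,t}\leq2V$. Starting from a common point, the models thus stay equal. They advance by $50\eta_t$ on $I$ and by $V\eta_t$ elsewhere.

A revolution that begins in round $t$ lasts $\Theta(\sqrt{t})$ rounds, during which the step sizes and sampling weights vary by a factor $1+o(1)$. It spends $(\ell/v+o(1))/\eta_t$ rounds on an arc of length $\ell$ crossed at speed $v\in\{50,V\}$. Any fixed number of initial revolutions, as well as the last incomplete one, has vanishing sampling weight as $T\to\infty$. Let $c=|I|/50+(2\pi-|I|)/V>1/500$. The probabilities that $\hat{\bt}_{1,T}$ lies in $I$ and in $J$, modulo $2\pi$, therefore tend to
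\begin{equation*}
\frac{|I|}{50c}>\frac34\quad\text{and}\quad\frac{10^{-4}}{Vc}<\frac{0.05}{V},
\end{equation*}
respectively. For large $T$, the left-hand side of \eqref{eq:main} at WD 1 thus exceeds $\frac34\cdot50^2=1875$.

On the other hand, the first two terms of $\Omega_1$ are $O(T^{-1/2})$. Only rounds in $J$ contribute to the third, since $\Phi_{1,1,t}=0$ on $I$ and $\psi=0$ outside $I\cup J$. Using $6\gamma L_2(L_1\eta_t+1)\leq36$ and $\sum_{t\leq T}\sqrt{t}/T^{3/2}\to\frac23$, we get
\begin{equation*}
\limsup_{T\to\infty}\Omega_1\leq36\cdot50\cdot2V\cdot\frac23\cdot\frac{0.05}{V}=120 .
\end{equation*}
Since $1440+120<1875$, the bound fails for all large $T$.
\end{proof}

\end{document}
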